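# The Complexity of Minimal Generating Sets of Dual Vertices for Vectorial Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article takes up a question left open in [14]. Heyde, Löhne and Tammer showed there that the supremum of the set-valued dual of a vectorial linear program is generated by vertices of the dual feasible set if the primal variables are free and the objective matrix has full row rank. They asked how a minimal generating set of vertices can be determined. We prove lower bounds for this problem, with the nonnegative orthant as ordering cone. For nonnegative variables and any fixed number $q\ge3$ of objectives, it is NEXP-complete to decide whether $K$ vertices suffice, where $K$ is given in binary. This remains true if the vertices are known to generate the supremum. For two objectives, or for free variables, the problem belongs to PSPACE. Deciding whether the vertices generate the supremum at all is $\Pi_2^p$-complete, both for nonnegative variables and $q\ge2$, and for free variables, $q\ge4$ and an objective matrix of rank $q-1$.

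## 1 Introduction

The duality theory of Löhne and Tammer [19] assigns to a vectorial linear program a dual program whose variables are vectors and whose values are sets. Its optimal value is a supremum in a complete lattice. With a dual simplex algorithm in mind, Heyde, Löhne and Tammer [14] examined whether the vertices of the dual feasible set generate this supremum. They gave a counterexample with nonnegative primal variables, and a positive answer for free variables and an objective matrix of full row rank. Since several vertices are needed as a rule, they closed their Section 3 by asking how to determine minimal generating sets of primal and of dual vertices. We treat the dual part of this question. We also ask whether the assumptions of [14] can be replaced by an exact criterion that is easy to check.

Later work made the weight vector a part of the dual variable, see Heyde, Löhne, Tammer [15], Heyde, Löhne [13] and Ehrgott, Löhne, Shao [11]. A dual point then accounts for at most one facet of the upper image, and the task becomes one of enumeration. Its complexity was studied by Bökler, Mutzel [5] and Bökler, Ehrgott, Morris, Mutzel [4]. These papers do not address the above questions for the dual of [14], in which one point can account for several facets. The closest hardness result we know comes from robust optimization. Kurtz [17] showed, by a reduction from set cover, that computing the least number of second-stage policies needed for optimality over a finite scenario set is NP-hard.

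After recalling the dual problems, we show in Section 3 that the decision problem for the least number of generating vertices is NEXP-complete for nonnegative variables and three objectives. This gives a superpolynomial lower bound that rests on no unproved hypothesis. Unless EXP = NEXP, it also excludes algorithms that have time to list all vertices and facets. With two objectives or with free variables the problem lies in PSPACE, so neither assumption can be dropped unless PSPACE = NEXP.

Section 4 concerns the existence of a generating set of vertices, and hence of one that is minimal with respect to inclusion. For free variables and $q\ge4$ objectives, existence is guaranteed at rank $q$ and is $\Pi_2^p$-complete to decide at rank $q-1$. For nonnegative variables it is $\Pi_2^p$-complete already with two objectives. Section 5 compares these results with other approaches to duality.

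Several of our tools are known. Deformed cubes with exponentially large planar shadows are discussed in [1] and [12]. Ours is a form of the reflection construction of Kaibel, Pashkovich [16], which was applied to the parabola by Bogomolov, Fiorini, Maksimenko, Pashkovich [3]; see also [2]. Disser and Skutella [9] encoded hard problems in exponentially long simplex paths. The description of circuits by linear inequalities is standard [24], as is the use of circuits to describe exponentially large instances [20]. The main new step is a family of polygons, depending affinely on the dual variable, that picks one vertex from each of several exponentially long arcs, subject to a condition given by a circuit.

## 2 Preliminaries

Throughout, $C=\mathbb R^q_+$ and $c=(1,\dots,1)^T$, so that $B_c=\{w\ge0\mid\langle c,w\rangle=1\}$ is the standard simplex. Any other $c\in\operatorname{int}C$ is reduced to this one by scaling the objectives. All data are rational and encoded in binary, and $L$ denotes the length of the input. EXP and NEXP are the classes of problems decidable in deterministic and nondeterministic time $2^{L^{O(1)}}$, respectively. Hardness refers to polynomial-time many-one reductions.

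The upper closure of $Y\subseteq\mathbb R^q$ is $\operatorname{Cl}_+Y=\operatorname{cl}(Y+C)$. If it is neither empty nor $\mathbb R^q$, the infimal set $\operatorname{Inf}Y$ consists of its weakly minimal points and has the same upper closure. The infimal sets, together with $\{-\infty\}$ and $\{+\infty\}$, form a complete lattice. An element of this lattice is determined by its upper closure, and the supremum $\operatorname{Sup}$ corresponds to the intersection of upper closures, see [19] and [14, Section 2].

For $M\in\mathbb R^{q\times n}$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the primal problems ask for $\bar P=\operatorname{Inf}M[S]$, where

$$
\begin{aligned}
(\mathrm{LP}^1)\qquad&S=\{x\mid Ax\ge b\},\\
(\mathrm{LP}^2)\qquad&S=\{x\mid x\ge0,\ Ax\ge b\},\\
(\mathrm{LP}^3)\qquad&S=\{x\mid x\ge0,\ Ax=b\}.
\end{aligned}
$$

For $(\mathrm{LP}^1)$ we put $\Omega=\mathbb R^n$ and $W(u)=\{w\in B_c\mid A^Tu=M^Tw\}$. For the other two problems we put $\Omega=\mathbb R^n_+$ and $W(u)=\{w\in B_c\mid A^Tu\le M^Tw\}$. The dual problem is

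$$
(\mathrm{LD}^i_c)\qquad \bar D_c=\operatorname{Sup}\bigcup_{u\in T_c}D_c(u),\qquad D_c(u)=c\,u^Tb+\operatorname{Inf}(M-c\,u^TA)[\Omega].
$$

The polyhedron $T_c$ consists of all $u$ with $W(u)\ne\emptyset$, with the further condition $u\ge0$ for $i=1,2$. We always assume that $S$ and $T_c$ are nonempty, which can be tested in polynomial time.

**Theorem 2.1 ([19], [14])** *We have $\bar D_c=\bar P$. For $(\mathrm{LD}^1_c)$ with $\operatorname{rank}M=q$, the supremum over the vertices of $T_c$ already equals $\bar D_c$.*

Let $\mathcal P=M[S]+C$ be the upper image. A set $U\subseteq T_c$ *generates* the supremum if $\operatorname{Sup}\bigcup_{u\in U}D_c(u)=\bar D_c$, that is, if $\bigcap_{u\in U}\operatorname{Cl}_+D_c(u)=\mathcal P$. A finite generating set is *irredundant* if no proper subset of it generates the supremum. We write $\nu$ for the least size of a generating set of vertices of $T_c$, with $\nu=\infty$ if there is none. The least size of an arbitrary generating subset of $T_c$ is denoted by $\nu_0$.

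The polyhedron $\mathcal P$ is full-dimensional, and each of its facets has a unique inequality $\langle w,y\rangle\ge\gamma$ with $w\in B_c$. We identify the facet with the pair $(w,\gamma)$ and write $\Phi$ for the set of these pairs. A point $u\in T_c$ *covers* $(w,\gamma)\in\Phi$ if $w\in W(u)$ and $\langle u,b\rangle=\gamma$. The first part of the next statement belongs to geometric duality [13]; we include its short proof.

**Proposition 2.2**

(i) *$\Phi$ is the vertex set of the polyhedron*
$$\mathcal D=\{(w,\gamma)\mid\exists u\in T_c:\ w\in W(u),\ \gamma\le\langle u,b\rangle\}.$$

(ii) *A finite set $U\subseteq T_c$ generates the supremum if and only if every facet is covered by a point of $U$.*

**Proof.** (i) By scalar duality, $\mathcal D$ consists of all $(w,\gamma)\in B_c\times\mathbb R$ for which $\langle w,y\rangle\ge\gamma$ is valid on $\mathcal P$. Farkas' lemma and the normalization of $w$ give $\mathcal D=\operatorname{conv}\Phi+\mathbb R_+(0,-1)$. No facet inequality follows from the others, so every element of $\Phi$ is a vertex.

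(ii) The dual cone of the polyhedral cone $(M-cu^TA)[\Omega]+C$ is generated by $W(u)$. Hence
$$\operatorname{Cl}_+D_c(u)=\{y\mid\langle w,y\rangle\ge\langle u,b\rangle\text{ for all }w\in W(u)\}\supseteq\mathcal P.$$
It suffices to let $w$ run through the vertices of $W(u)$. A finite system of valid inequalities describes a full-dimensional polyhedron if and only if it contains a positive multiple of each facet inequality. This proves (ii). □

**Proposition 2.3** *The vertices of $T_c$ and the elements of $\Phi$ have encoding length polynomial in $L$ and can be recognized in polynomial time.*

**Proof.** Both $T_c$ and $\mathcal D$ are coordinate projections of explicitly given rational polyhedra. Let $E$ be such a projection. The preimage of a vertex of $E$ is a nonempty face, and so contains a point of polynomial size [21, Chapter 10]. A point $y\in E$ is a vertex if and only if the linear programs $\max\{\delta_j\mid y\pm\delta\in E\}$ have the value zero for all $j$. □

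**Remark 2.4** We shall specify instances through their duals. Since $\langle c,w\rangle=1$, every affine inequality in $(u,w)$ can be written as one row of $A^Tu\le M^Tw$. Thus a system of affine inequalities that includes $u\ge0$, together with a linear function $\langle u,b\rangle$, defines instances of $(\mathrm{LD}^2_c)$ and $(\mathrm{LD}^3_c)$ with the same sets $T_c$, $W(u)$ and $\Phi$. In the same way, a system of affine equations defines an instance of $(\mathrm{LD}^1_c)$. If $T_c$ is nonempty and bounded, then $S\ne\emptyset$ by scalar duality.

An objective can be added by introducing a weight $w_{q+1}$ with the constraint $w_{q+1}\le0$, or $w_{q+1}=0$ for $(\mathrm{LD}^1_c)$. This increases the rank of $M$ by one and changes neither $T_c$ nor the covering relation.

From now on the primal variable does not appear, and $x$ denotes a block of dual variables.

## 3 Smallest Generating Sets of Vertices

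The following example shows that, for nonnegative variables, an irredundant generating set need not be a smallest one.

**Example 3.1** Let $q=m=n=3$, $M=A=I$ and $b=0$. Then $\mathcal P=\mathbb R^3_+$, and the facets are $(e_j,0)$, $j=1,2,3$. For $(\mathrm{LD}^2_c)$ we have $W(u)=\{w\in B_c\mid w\ge u\}$ and $T_c=\operatorname{conv}\{0,e_1,e_2,e_3\}$. The vertex $0$ covers all three facets, while $e_j$ covers only $(e_j,0)$. Thus $\{0\}$ and $\{e_1,e_2,e_3\}$ are both irredundant generating sets. For $(\mathrm{LD}^1_c)$ with the same data, $T_c=B_c$ and $\nu=3$.

In two cases the determination of $\nu$ is only a matter of counting.

**Proposition 3.2**

(i) *For $(\mathrm{LD}^1_c)$, every irredundant generating set has as many elements as the set $\{(M^Tw,\gamma)\mid(w,\gamma)\in\Phi\}$. If $\operatorname{rank}M=q$, then $\nu=|\Phi|$.*

(ii) *If $q\le2$ and $\nu<\infty$, then $\nu=|\Phi|-p$, where $p$ is the number of unordered pairs of distinct facets covered by a common vertex of $T_c$.*

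*For $(\mathrm{LD}^1_c)$, and for $q\le2$, the number $\nu$ can be computed in polynomial space.*

**Proof.** (i) Call two facets equivalent if they have the same pair $(M^Tw,\gamma)$. A point $u$ covers a facet exactly if this pair equals $(A^Tu,\langle u,b\rangle)$. So $u$ covers one whole class or nothing, and an irredundant generating set contains one point for each class. If $\operatorname{rank}M=q$, the classes are singletons, and $\nu<\infty$ by Theorem 2.1.

(ii) Facets covered by the same point have the same $\gamma$. For $q\le2$, the facets with a given $\gamma$ are vertices of $\mathcal D$ on a common line, so there are at most two of them. Each value of $\gamma$ can therefore be treated separately, which gives the formula.

By Proposition 2.3, we can run through all facets and all vertices in polynomial space. Nested loops with binary counters then test whether $\nu<\infty$ and evaluate the numbers in (i) and (ii). □

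For the remaining cases we need two tools. The first is a cube whose vertices project onto a parabola, compare [16] and [3].

**Proposition 3.3** *Let $N_0=0$ and $N_k>2N_{k-1}$ for $k=1,\dots,d$. With $x_0:=0$, put*
$$X=\{x\in\mathbb R^d\mid x_{k-1}\le x_k\le N_k-x_{k-1},\ k=1,\dots,d\},\qquad\psi(x)=\sum_{k=1}^dN_k(x_k-x_{k-1}).$$
*For $a\in\{0,1\}^d$ define $v=v(a)$ by $v_k=v_{k-1}$ if $a_k=0$, and $v_k=N_k-v_{k-1}$ if $a_k=1$.*

(i) *On $X$ we have $0\le x_k\le N_k$. The vertices of $X$ are the points $v(a)$. Their last coordinates are pairwise distinct and include $0$ and $N_d$.*

(ii) *On $X$ we have $\psi(x)\ge x_d^2$, with equality exactly at the vertices.*

**Proof.** (i) The bounds follow by induction. They give $x_{k-1}\le N_{k-1}<N_k-x_{k-1}$, so the two inequalities for $x_k$ are never both active. Hence the vertices are the points at which one inequality of each pair is active, that is, the points $v(a)$. We have $v_k\le N_{k-1}$ if and only if $a_k=0$. Thus $v_k$ determines $a_k$ and $v_{k-1}$, and so $v_d$ determines $a$. The strings $(0,\dots,0)$ and $(0,\dots,0,1)$ give $v_d=0$ and $v_d=N_d$.

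(ii) By telescoping,
$$\psi(x)-x_d^2=\sum_{k=1}^d(x_k-x_{k-1})(N_k-x_{k-1}-x_k).$$
Each summand is the product of the two slacks belonging to $x_k$. □

The second tool is a matching problem. Let $\Gamma$ be a Boolean circuit whose input is a tuple $(a^1,\dots,a^r)$ of strings from $\{0,1\}^d$. A *perfect matching* of $\Gamma$ is a set of $2^d$ accepted tuples such that, in each of the $r$ positions, every string occurs.

**Proposition 3.4** *There is a constant $r\ge2$ for which it is NEXP-hard to decide whether a given circuit has a perfect matching.*

**Proof.** We use the following result [23, Corollary 3.3], which is based on [6, Theorem 6.1.2]. There are a finite set $\Delta$ of tiles and relations $H,V\subseteq\Delta^2$ for which the following problem is NEXP-hard. Given $\tau_0,\dots,\tau_{k-1}\in\Delta$ with $k\geq1$, decide whether there is a map $\tau$ from the torus $Y=(\mathbb Z/2^{k+1}\mathbb Z)^2$ to $\Delta$ such that
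$$(\tau(a),\tau(a+e_1))\in H,\quad(\tau(a),\tau(a+e_2))\in V\quad(a\in Y),\qquad\tau(j,0)=\tau_j\quad(0\le j<k).$$

Identify $Y$ with $\{0,1\}^d$, where $d=2k+2$. Divide the edges $(a,a+e_1)$ and $(a,a+e_2)$ into four classes, according to their direction and to the parity of the coordinate of $a$ in that direction. Every cell $a$ lies on exactly one edge of class $j\in\{1,2,3,4\}$. Let $\mu_j(a)$ be the other end of this edge.

A *label* of an edge is a pair in $\Delta^2$, read as a tile for its first end and a tile for its second end. A *pattern* at $a$ assigns labels $\eta_1,\dots,\eta_4$ to the four edges at $a$, subject to three conditions:

- horizontal labels lie in $H$ and vertical labels lie in $V$;
- all four labels name the same tile for $a$;
- this tile is $\tau_j$ if $a=(j,0)$ with $0\le j<k$.

A tiling exists if and only if patterns can be chosen at all cells so that both ends of each edge give it the same label.

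Let $r=1+4|\Delta|^2$. Index the positions of a tuple by $0$ and by the pairs $(j,\eta)\in\{1,2,3,4\}\times\Delta^2$. A pattern at $a$ is encoded by the following tuple. Its entry in position $0$ is $a$. Its entry in position $(j,\eta)$ is $\mu_j(a)$ if $\eta_j=\eta$, and $a$ otherwise. A circuit accepting exactly these tuples can be constructed in polynomial time.

A set of $2^d$ accepted tuples contains every string in position $0$ if and only if it chooses one pattern at each cell. Consider such a choice and an edge of class $j$ with ends $a$ and $a'$. In position $(j,\eta)$, the strings $a$ and $a'$ can only come from the tuples of these two cells. Both strings occur if and only if both cells, or neither, give the edge the label $\eta$. Hence the choice is a perfect matching if and only if the labels agree on every edge. □

We now come to the main construction.

**Proposition 3.5** *Given a circuit $\Gamma$ with $r\ge2$ input strings of length $d\geq1$, one can construct in polynomial time an instance of $(\mathrm{LD}^2_c)$, and one of $(\mathrm{LD}^3_c)$, with $q=3$, $b=0$ and bounded $T_c$, such that $2^d\le\nu=\nu_0<\infty$. Moreover, $\nu=2^d$ if and only if $\Gamma$ has a perfect matching.*

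**Proof.** We may assume that $\Gamma$ consists of $G\ge1$ NAND gates. Put $\Lambda=2^{G+2}$ and take the cube $X$ of Proposition 3.3 with $N_k=\Lambda^k$ for $k\ge1$.

a) *The dual feasible set.* The vector $u$ consists of points $x^1,\dots,x^r\in X$, one variable for each gate, and variables $\lambda_1,\dots,\lambda_r$. The $k$-th bit of the $i$-th input string is represented by $\xi^i_k=x^i_k/N_k\in[0,1]$. For a gate with variable $g$, whose two predecessors are represented by $g'$ and $g''$, we require
$$0\le g\le1,\qquad g\ge1-g',\qquad g\ge1-g'',\qquad g\le2-g'-g''.\tag{1}$$
With $g_{\rm out}$ the variable of the output gate, we further require
$$0\le\lambda_i\le\xi^i_1,\quad\lambda_i\le1-\xi^i_1\quad(i=1,\dots,r),\qquad g_{\rm out}+\sum_{i=1}^r\lambda_i\ge\tfrac12.\tag{2}$$
These conditions define a polytope $Q$ in the nonnegative orthant. For any $x^1,\dots,x^r\in X$, the inequalities (1) can be satisfied by setting $g=1-\min\{g',g''\}$ gate by gate. We claim two properties of $Q$.

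(A) There is a point of $Q$ with $x^i=v(a^i)$ for all $i$ if and only if $\Gamma$ accepts $(a^1,\dots,a^r)$.

Indeed, at these vertices $|\xi^i_k-a^i_k|\le N_{k-1}/N_k\le1/\Lambda$. In particular $\xi^i_1=a^i_1$, so (2) forces $\lambda_i=0$. If $g'$ and $g''$ are within $\varepsilon$ of two bits, then (1) forces $g$ to be within $2\varepsilon$ of their NAND. Hence, in every solution of (1), $g_{\rm out}$ is within $2^G/\Lambda=1/4$ of the output of $\Gamma$. This proves (A).

(B) For all $i$ and $a$, the set $Q_{i,a}=\{u\in Q\mid x^i=v(a)\}$ is a nonempty face of $Q$.

It is a face because $v(a)$ is a vertex of $X$. To obtain a point of it, take $x^j=(N_1/2,\dots,N_1/2)\in X$ and $\lambda_j=1/2$ for all $j\ne i$, take $\lambda_i=0$, and solve (1).

b) *A polygon with $r2^d$ vertices.* For $x\in X$ put $t(x)=x_d/N_d\in[0,1]$ and $\delta(x)=(\psi(x)-x_d^2)/N_d^2\ge0$. For $i=1,\dots,r$ define
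$$\pi_i(x)=\big(2i+t(x),\ (2i+t(x))^2+\delta(x)\big)\in\mathbb R^2.$$
The quadratic terms cancel, so $\pi_i$ is affine. By Proposition 3.3, the points $p_{i,a}=\pi_i(v(a))$ are distinct and lie on the parabola $z_2=z_1^2$. Those with a given $i$ form the $i$-th *arc*. Their abscissae lie in $[2i,2i+1]$ and include both ends of this interval. Let $\Pi$ be the convex hull of all $p_{i,a}$. Each $p_{i,a}$ is a vertex of $\Pi$, and $\pi_i[X]$ is the convex hull of the $i$-th arc.

For $\sigma\in\mathbb R$ consider the affine function
$$h_\sigma(z)=z_2-2\sigma z_1+\sigma^2=(z_1-\sigma)^2+(z_2-z_1^2).$$
The line through the points of the parabola with abscissae $\sigma'<\sigma''$ has the equation $h_\sigma(z)=(\sigma''-\sigma')^2/4$, where $\sigma=(\sigma'+\sigma'')/2$. Hence the $r$ edges of $\Pi$ that join different arcs have the inequalities
$$h_{2i+3/2}(z)\ge\tfrac14\quad(i=1,\dots,r-1),\qquad h_{r+3/2}(z)\le(r-\tfrac12)^2.\tag{3}$$
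Every other edge joins two consecutive points of some arc $i$. Its inequality has the form $h_\sigma(z)\ge\text{const}$ with $\sigma\in[2i,2i+1]$.

c) *The polygons $Z(u)$.* For $u\in Q$, let $Z(u)$ be the set of all $z\in\mathbb R^2$ that satisfy (3) and
$$h_\sigma(z)\ge h_\sigma(\pi_i(x^i))\qquad\big(i=1,\dots,r,\ \ \sigma\in\{2i,2i+1\}\big).\tag{4}$$
These are $3r$ affine inequalities in $(u,z)$. We claim:

(C) $\{\pi_1(x^1),\dots,\pi_r(x^r)\}\subseteq Z(u)\subseteq\Pi$.

(D) $p_{i,a}\in Z(u)$ if and only if $u\in Q_{i,a}$.

The point $\pi_j(x^j)$ lies in $\Pi$, so it satisfies (3). It satisfies (4) for $i=j$ with equality. Let $i\ne j$ and $\sigma\in\{2i,2i+1\}$. Then $h_\sigma\ge1$ on the $j$-th arc and $h_\sigma\le1$ on the $i$-th arc. The same bounds hold on their convex hulls, so $\pi_j(x^j)$ satisfies (4) for this $i$ as well.

Now let $z\in Z(u)$. The difference $h_\sigma(z)-h_\sigma(\pi_i(x^i))$ is affine in $\sigma$. By (4) it is nonnegative for all $\sigma\in[2i,2i+1]$. Since $\pi_i(x^i)\in\Pi$, the point $z$ satisfies the inequality of every edge within the $i$-th arc. Together with (3) this gives $z\in\Pi$, and (C) is proved.

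If $u\in Q_{i,a}$, then $p_{i,a}\in Z(u)$ by (C). Conversely, let $p_{i,a}\in Z(u)$ and put $s=t(v(a))$. The two inequalities (4) for this $i$ read
$$s^2\ge t(x^i)^2+\delta(x^i),\qquad(1-s)^2\ge(1-t(x^i))^2+\delta(x^i).$$
As $s,t(x^i)\in[0,1]$ and $\delta(x^i)\ge0$, they imply $t(x^i)=s$ and $\delta(x^i)=0$. Proposition 3.3 yields $x^i=v(a)$. This proves (D).

d) *The instance.* Substitute $z=z(w):=4(2r+1)^2(w_1,w_2)$. Both coordinates of a point of $\Pi$ lie in $[2,(2r+1)^2]$. So each such point equals $z(w)$ for exactly one $w\in B_c$, and all three components of this $w$ are positive.

Apply Remark 2.4 to the inequalities of $Q$, including $u\ge0$, together with (3), (4) and $b=0$. The resulting instance has polynomial size. By (C), we have $T_c=Q$, and $z(\cdot)$ maps $W(u)$ bijectively onto $Z(u)$.

The union of the sets $Z(u)$ is convex, being a projection of a polyhedron. It is contained in $\Pi$ by (C), and it contains all vertices of $\Pi$ by (B) and (D). Hence it equals $\Pi$, and $\mathcal D$ is an affine copy of $\Pi\times(-\infty,0]$. By Proposition 2.2, the facets of $\mathcal P$ correspond to the pairs $(i,a)$. By (D), the facet $(i,a)$ is covered exactly by the points of $Q_{i,a}$.

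e) *Counting.* Given $u\in Q$, take a vertex of the smallest face of $Q$ containing $u$. This vertex lies in every face $Q_{i,a}$ that contains $u$. Together with (B), this shows $\nu=\nu_0<\infty$.

There are $r2^d$ facets, and a point covers at most one facet for each $i$. Thus $\nu\ge2^d$. If $2^d$ points cover all facets, each of them covers exactly one facet for each $i$. By (A), they define $2^d$ accepted tuples, and these form a perfect matching. Conversely, (A) turns a perfect matching into $2^d$ points that cover all facets. □

**Theorem 3.6** *Fix $q\ge3$ and $i\in\{2,3\}$. Given an instance of $(\mathrm{LD}^i_c)$ and an integer $K$ in binary, it is NEXP-complete to decide whether $\nu\le K$. The same is true for $\nu_0$. Both problems remain NEXP-hard for instances with all of the following properties:*

(i) *$T_c$ is a polytope and $\nu=\nu_0<\infty$;*

(ii) *$b=0$, and all entries of $A$ belong to $\{-1,0,1\}$;*

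(iii) *$M=(M_0,0)$, where $M_0$ is a fixed matrix of rank $q$ that depends only on $q$.*

**Proof.** By Proposition 2.3, all facets and all vertices can be listed in exponential time. To verify $\nu\le K$, guess a subset of the vertices and apply Proposition 2.2. To verify $\nu_0\le K$, guess a partition of $\Phi$ into at most $K$ classes. Whether a single point covers a given class is a linear feasibility problem of exponential size. Thus both problems are in NEXP.

For $q=3$, hardness with (i) and $b=0$ follows from Propositions 3.4 and 3.5 with $K=2^d$. We obtain the remaining properties by adding nonnegative variables that are affine functions of $u$. This replaces $T_c$ by an affinely isomorphic polytope and preserves the sets $W(u)$.

First add a variable $u_0$ with $u_0\le1$ and $-u_0\le-1$. Next add one variable for each right-hand side of (4); these right-hand sides are nonnegative on $Q$. Then (3), (4) and the two constraints on $u_0$ are $3r+2$ inequalities that depend only on the constant $r$. The dual variables occur in them with coefficients in $\{-1,0,1\}$. They define $M_0$. Its rank is $3$, because the functions $1$, $h_2(z(w))$ and $h_3(z(w))$ are linearly independent on $B_c$.

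Using $u_0$, write all other constraints as homogeneous inequalities in the dual variables with integer coefficients. They give zero columns of $M$. Finally, introduce variables for the multiples $2^ku_j$ that are needed, doubling a variable $\alpha$ by the equations $\alpha'=\alpha$ and $\alpha''=\alpha+\alpha'$. Expanding each coefficient in binary leaves only the coefficients $-1,0,1$.

For $q>3$, add objectives as in Remark 2.4. □

**Corollary 3.7** *Let $q$ and $i$ be as in Theorem 3.6. There is $\varepsilon>0$ such that no Turing machine, deterministic or nondeterministic, decides $\nu\le K$ in $O(2^{L^\varepsilon})$ steps. Unless EXP = NEXP, no algorithm computes $\nu$ in $2^{L^{O(1)}}$ steps.*

**Proof.** By the nondeterministic time hierarchy theorem [22], some language in NEXP cannot be accepted in nondeterministic time $O(2^L)$. It reduces to our problem in polynomial time, with output length at most $L^k$ for some $k$ and all large $L$. Take $\varepsilon=1/k$. The second assertion is immediate from Theorem 3.6. □

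The second assertion applies to every method whose running time is polynomial in $L$ and in the numbers of vertices of $T_c$ and facets of $\mathcal P$. In contrast, if $\nu<\infty$, an irredundant generating set can be found in exponential time by deleting superfluous vertices one at a time.

For $q=3$, a point $u$ covers at most $n+3$ facets, since their weights are vertices of the polygon $W(u)$. The greedy method [8] therefore approximates a finite $\nu$ within the factor $1+\ln(n+3)$ in exponential time. We do not know whether a constant factor can be reached in exponential time.

## 4 Recognition of Dual Attainment in Vertices

We now ask whether $\nu$ is finite. By Theorem 2.1 this is always so for $(\mathrm{LD}^1_c)$ with $\operatorname{rank}M=q$. The next theorem shows what happens when either assumption is relaxed.

We use the problem Subset-Sum-Interval. Given positive integers $s_1,\dots,s_k$, $R$ and $d\le k$, it asks whether some integer in $[R,R+2^d)$ is not the sum of a subfamily of $s_1,\dots,s_k$. Eggermont and Woeginger [10] proved that it is $\Sigma_2^p$-complete; see also [7].

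**Theorem 4.1** *It is $\Pi_2^p$-complete to decide whether the vertices of $T_c$ generate the supremum in each of the following cases:*

(i) *for $(\mathrm{LD}^2_c)$ or $(\mathrm{LD}^3_c)$, with any fixed $q\ge2$ and $\operatorname{rank}M=q$;*

(ii) *for $(\mathrm{LD}^1_c)$, with any fixed $q\ge4$ and $\operatorname{rank}M=q-1$.*

**Proof.** The question is whether for every facet there is a vertex that covers it. By Proposition 2.3 it belongs to $\Pi_2^p$.

For hardness, it suffices by Remark 2.4 to treat $q=2$ in (i) and $q=4$ in (ii). Take an instance of Subset-Sum-Interval and put $\ell=2^d-1$ and $E=\sum_js_j$. We may assume $E\ge R+\ell$, as the instance is trivial otherwise.

Let $X$ be the cube of Proposition 3.3 with $N_j=2^j-1$. Its vertices are integral. Their last coordinates are $2^d$ distinct integers in $[0,\ell]$, so they are $0,1,\dots,\ell$. Put
$$Q=X\times[0,1]^k,\qquad\rho(u)=\langle s,y\rangle-R-x_d\quad\text{for }u=(x,y)\in Q.$$
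Then $|\rho|\le E$ on $Q$, and $\rho$ is integral at the vertices. For every $x\in X$ there is $y\in[0,1]^k$ with $\rho(x,y)=0$. All integers in $[R,R+2^d)$ are subset sums if and only if
$$\text{for each }j\in\{0,\dots,\ell\}\text{ there is a vertex }u\text{ of }Q\text{ with }x_d=j\text{ and }\rho(u)=0.\tag{5}$$
In both cases we construct an instance for which $\nu<\infty$ is equivalent to (5).

(i) Take the constraints and the objective
$$u\in Q,\qquad x_d\le E(\ell+1)w_1,\qquad\pm\rho(u)\le Ew_1,\qquad\langle u,b\rangle=2\ell x_d-\psi(x).$$
The columns of $M$ span the same space as $(1,1)^T$ and $(1,0)^T$, so $\operatorname{rank}M=2$. Since $(1,0)^T\in W(u)$ for all $u\in Q$, we have $T_c=Q$.

At a vertex of $Q$ with $x_d=j$, the objective has the value $\gamma_j=2\ell j-j^2$. Let $f$ be the piecewise linear function on $[0,\ell]$ that interpolates these values. Its slopes are positive and strictly decreasing, and $f(t)$ is the maximum of the objective over all $x\in X$ with $x_d=t$. As $y$ can always be chosen with $\rho=0$, we obtain
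$$\mathcal D=\big\{(w,\gamma)\in B_c\times\mathbb R\ \big|\ \gamma\le f(\min\{\ell,E(\ell+1)w_1\})\big\}.$$

One vertex of $\mathcal D$ has $w_1=1$ and $\gamma=\gamma_\ell$. It is covered by every vertex of $Q$ with $x_d=\ell$. The other vertices of $\mathcal D$ have $w_1=j/(E(\ell+1))$ and $\gamma=\gamma_j$, for $j=0,\dots,\ell$. A vertex $u$ of $Q$ covers the $j$-th of these if and only if $x_d=j$ and $|\rho(u)|\le j/(\ell+1)$. Since $\rho(u)$ is an integer, the last condition means $\rho(u)=0$. Thus $\nu<\infty$ is equivalent to (5).

(ii) Write $Q$ by equations in nonnegative variables, using slack variables, and identify the resulting polytope with $Q$. Add the equations and the objective
$$x_d+1=(\ell+2)w_1,\qquad\rho(u)=(\ell+2)(E+1)(w_2-w_3),\qquad\langle u,b\rangle=-\psi(x).\tag{6}$$
The columns of $M$ span the same space as $(1,1,1,1)^T$, $(1,0,0,0)^T$ and $(0,1,-1,0)^T$, so $\operatorname{rank}M=3$. For $u\in Q$, the values of $w_1$ and $w_2-w_3$ prescribed by (6) satisfy
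$$w_1>0,\qquad|w_2-w_3|<\frac1{\ell+2}\le1-w_1.\tag{7}$$
Hence $W(u)\ne\emptyset$ and $T_c=Q$.

We first show that every facet $(w,\gamma)$ with $w_2+w_3>0$ is covered by a vertex of $Q$. Consider the polytope $\hat T=\{(u',w')\mid u'\in Q,\ w'\in W(u')\}$. Since $(w,\gamma)$ is a vertex of $\mathcal D$, it is the image of a vertex $(u,w)$ of $\hat T$ under the map $(u',w')\mapsto(w',\langle u',b\rangle)$. By symmetry let $w_2>0$. By (7), we also have $w_1>0$ and $w_j>0$ for some $j\in\{3,4\}$.

The linear forms $\langle c,w\rangle$, $w_1$ and $w_2-w_3$ remain independent when restricted to the coordinates $1,2,j$. Suppose that $u\pm\delta\in Q$ for some $\delta\ne0$. Then there is $\delta'$, supported on these three coordinates, such that $(u,w)\pm\varepsilon(\delta,\delta')$ satisfies (6) and the normalization of $w$ for all $\varepsilon$. For small $\varepsilon>0$ both points lie in $\hat T$, a contradiction. So $u$ is a vertex of $Q$, and it covers $(w,\gamma)$.

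The remaining facets are the vertices of the face of $\mathcal D$ on which $w_2=w_3=0$. In the coordinates $((\ell+2)w_1-1,\gamma)$, this face is
$$\{(x_d,\gamma)\mid x\in X,\ \gamma\le-\psi(x)\}.$$
Its vertices are $(j,-j^2)$, $j=0,\dots,\ell$. A vertex $u$ of $Q$ covers the $j$-th of them if and only if $x_d=j$ and $\rho(u)=0$. Again $\nu<\infty$ is equivalent to (5). □

Consequently, unless the polynomial hierarchy collapses, no condition in NP or in coNP is both necessary and sufficient for attainment in vertices in these classes. In particular, this excludes exact criteria consisting of polynomially many rank computations and linear programs of polynomial size.

## 5 Comparison with duality based on weight vectors

In [15] and [13] the dual variable is the pair $(u,w)$, and it supplies the single inequality $\langle w,y\rangle\ge\langle u,b\rangle$. A smallest generating set then has exactly $|\Phi|$ elements. By Proposition 3.2, the same number is obtained if a problem with $\operatorname{rank}M=q$ is rewritten in the form $(\mathrm{LP}^1)$. For the instances of Proposition 3.5 this number is $r2^d$, whatever the circuit. The duals $(\mathrm{LD}^2_c)$ and $(\mathrm{LD}^3_c)$ can need fewer points, and the difficulty lies in determining how many can be saved.

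The instances of Theorem 3.6 have $b=0$, a case that is excluded in the classical duality theorems discussed in [14, Section 4]. Their objectives are also unbounded from below, whereas the output-polynomial enumeration in [5] assumes an ideal point. Neither feature is responsible for the lower bound.

**Proposition 5.1** *Fix $q\ge3$ and $i\in\{2,3\}$. Deciding $\nu\le K$ for $(\mathrm{LD}^i_c)$ remains NEXP-hard if $b\ne0$, $\operatorname{rank}M=q$, $\nu=\nu_0<\infty$ and every objective is bounded from below on $S$.*

**Proof.** Take an instance constructed in the proof of Theorem 3.6. Its system $A^Tu\le M^Tw$ includes $u\ge0$. No set $W(u)$ contains a unit vector, since the first three weights are always positive. Introduce further dual variables $v\in\mathbb R^q$ and consider the system
$$0\le v\le w,\qquad A^Tu\le M^T(w-v),$$
with the objective $-\langle c,v\rangle$. The new objective matrix has rank $q$.

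For a solution $(u,v,w)$ with $w\in B_c$, put $\theta=1-\langle c,v\rangle\ge0$. If $\theta>0$, then $u/\theta\in T_c$ and $(w-v)/\theta\in W(u/\theta)$. If $\theta=0$, then $v=w$ and $A^Tu\le0$, so $u=0$ because $T_c$ is bounded. Hence the solutions form the convex hull of the old solutions $(u,0,w)$ and the $q$ points $(0,e_j,e_j)$.

It follows that the new dual feasible set has the old vertices, with $v=0$, and the $q$ further vertices $(0,e_j)$. By Proposition 2.2, the new upper image has the old facets $(w,0)$ and the $q$ further facets $(e_j,-1)$. An old facet is covered exactly by the points $(u,0)$ for which $u$ covered it before. The facet $(e_j,-1)$ is covered only by $(0,e_j)$. Thus $\nu$ and $\nu_0$ both increase by $q$, and all objectives are bounded from below by $-1$. □

**Remark 5.2** The construction also applies to polyhedral convex set optimization [18]. Let $F$ be a set-valued map whose graph is a polytope given by inequalities, and take the ordering cone $\{0\}$. An infimizer is a finite set $U\subseteq\operatorname{dom}F$ with $\operatorname{conv}\bigcup_{u\in U}F(u)=\bigcup_uF(u)$. For the map $u\mapsto Z(u)$ of Proposition 3.5, with domain $Q$, this means that every vertex of $\Pi$ lies in some $Z(u)$ with $u\in U$. So the least size of an infimizer is $\nu_0$. Deciding whether an infimizer with at most $K$ elements exists, for $K$ in binary, is therefore NEXP-hard already for maps with values in the plane.
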